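# The Price of Deterministic Scheduling: Sharp Limits of Application-Driven Learning for Reserves and Demand Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Application-driven learning keeps an operator's deterministic scheduling model and trains its inputs, demand forecasts and reserve requirements, to minimize realized cost. We determine how close this can come to stochastic programming. For elastic offers, the worst-case gap of the best point forecast is exactly half the squared distance from the prices that can occur in real time to those that the planning model can produce. For capacity-limited offers, including linear programs, it is the corresponding $\ell_1$ distance up to a logarithmic factor. We then study networks of any size with $k$ monitored lines. The best $m$ reserve zones leave a worst-case gap of order $m^{-1/k}$ for capacity-limited offers and $m^{-2/k}$ for elastic offers. Overlapping weighted requirements, built from shift factors, improve these rates to $m^{-2/k}$ and $m^{-3/k}$. Three of the four rates are sharp. For weighted requirements with capacity-limited offers, we determine the exponent of the number of requirements to within one. The upper bounds are attained by convex optimization and hold for every demand realization. In the other direction, $2^k$ optimally designed and optimally forecast requirements can be worse than $O(k^3)$ sampled scenarios.

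**Key words:** application-driven learning, point forecasts, stochastic programming, reserve zones, transmission congestion

## 1. Introduction

A system operator can account for uncertainty in two ways. It can solve a stochastic program, or it can keep a deterministic scheduling model and adjust the demand forecasts and reserve requirements that enter it. Electricity markets mostly take the second route.

Dias Garcia, Street, Homem-de-Mello and Muñoz (2021) turn this practice into an estimation method, called application-driven learning. Their bilevel program selects the forecasting model whose induced schedules are cheapest once demand is realized. They prove convergence to the best model in a given class and report substantial savings over least squares.

That guarantee compares point forecasts with other point forecasts. It does not say how much is still lost by keeping the scheduling model deterministic, or how the market would have to change to remove the loss. These two questions are the subject of this paper.

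### 1.1. Gap in the literature

Bilevel models that steer a deterministic market toward the stochastic dispatch were proposed by Morales et al. (2014) for wind schedules and by Dvorkin et al. (2019) for reserve requirements. Viafora et al. (2021) also optimize the zone boundaries. In one of their tests, going from one zone to four lowers the cost from 28.59 to 28.35 thousand dollars, while the stochastic dispatch costs 27.70.

Other proposals include zones based on shift factors (Wang and Hedman 2015), post-deployment flow constraints (Chen et al. 2014), learned uncertainty sets (Shen et al. 2026) and deployment scenarios (Van Caelenberg et al. 2026). We know of no bound, in either direction, on the number of reserve requirements needed to come within a given tolerance of the stochastic optimum. Zhang et al. (2014) use the scarcity of congested lines to simplify a stochastic dispatch of energy, but do not study reserve requirements.

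The closest theoretical result is that of Homem-de-Mello et al. (2024). For two-stage problems with fixed recourse and fixed costs, they show that one scenario, possibly outside the support, reproduces the stochastic solution. Their scenario is chosen freely and is inserted into the true recourse problem. Liu (2026) surveys existence conditions and counterexamples for more restricted forecasts. In reserve scheduling the planning model does not contain the true recourse problem. It sees reserves only through a few aggregate requirements, so the size of the loss becomes the main issue.

### 1.2. Objective and contribution

Our objective is to quantify the gap between the best point forecast and stochastic programming. The contributions are the following.

1. We express the worst-case gap as a distance between two sets of prices (Section 4). The formula is exact for elastic offers and holds up to a logarithmic factor for capacity-limited offers.

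2. We attain the upper bound without bilevel optimization. One convex program and linear programming convert any target plan into a point forecast, with a guarantee for every realization of the uncertainty (Section 5).

3. Our main result, Theorem 3 in Section 6, gives the worst-case number of reserve requirements needed for a gap $\varepsilon$ with $k$ monitored lines. It does not depend on the number of buses. Up to factors depending on $k$, it is:

   | Offers | Disjoint zones | Weighted requirements |
   |---|---|---|
   | Capacity-limited | $\varepsilon^{-k}$ | at most $\varepsilon^{-k/2}$; at least $\varepsilon^{-(k/2-1)}$ up to logarithms |
   | Elastic | $\varepsilon^{-k/2}$ | $\varepsilon^{-k/3}$ |

4. We prove an exponential separation between reserve requirements and sampled scenarios (Section 7).

Several tools come from other fields. The value of reserves is a mixture of positive parts of linear functions, and the exponent $3/k$ is that of the squared Kolmogorov width of such mixtures under Lebesgue measure (Siegel and Xu 2024). Our quadratic lower bound adapts the Fourier argument of Barron (1993) to a finite network. The market setting also requires arbitrary weights and nonnegative prices. We handle these with the cuttings of Chazelle and Friedman (1990), and with a rectangle decomposition in the spirit of lower bounds for nonnegative rank (Yannakakis 1991).

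## 2. Application-Driven Learning and Its Optimality Gap

A plan is a vector $z\in\mathbb R^d_+$. An *offer* $C$ is a lower semicontinuous convex function with nonempty compact domain in $\mathbb R^d_+$. It contains the first-stage costs and technical limits. The planning and assessment costs are
$$G_p(z,\hat y)=C(z)+Q_p(z,\hat y),\qquad G_a(z,y)=C(z)+Q_a(z,y),$$
where $\hat y$ is a forecast and $y$ is a realization. Let $\zeta(\hat y)$ be the set of optimal plans for $G_p(\cdot,\hat y)$, empty if that problem is infeasible.

For a random vector $Y$ with integrable assessment cost, define
$$\operatorname{Gap}(C,Y)=\inf_{\hat y}\ \inf_{z\in\zeta(\hat y)}\mathbb E\,G_a(z,Y)-\min_z\mathbb E\,G_a(z,Y).\tag{1}$$
Ties are resolved in the forecaster's favor, as in the bilevel program of Dias Garcia et al. Under their uniqueness assumption there are no ties.

When features $X$ are observed, (1) is applied to the conditional distribution of $Y$. The forecast in (1) is unrestricted and may depend on both that distribution and $C$. A lower bound on (1) therefore applies to every forecasting model and every amount of data.

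Fix weights $w\in(0,\infty]^d$. We consider two classes of offers.

- An offer is *capacity-limited* if any two plans in its domain differ by at most $w_j$ in coordinate $j$.
- An offer is *elastic* if $C(z)-\sum_j z_j^2/(2w_j)$ is convex. For separable offers, this says that supply curve $j$ rises by at most $w_j$ per unit of price.

Let $\Gamma_1$ and $\Gamma_2$ be the suprema of (1) over all $Y$ and over the first and second class, respectively. For $q\in\{1,2\}$ write $\|v\|_q^q=\sum_jw_j|v_j|^q$, with $\infty\cdot0=0$, and let $\operatorname{dist}_q$ be the associated distance.

## 3. A Motivating Example

Three buses form a triangle with equal reactances. Only line 1–2 has a flow limit, which we set to zero, so the net injections at buses 1 and 2 must be equal. Each bus offers upward reserve $r_i$ at cost $r_i^2/2$ and no energy. Shedding or spilling costs 10 per unit. A feature $X\in\{1,2\}$ announces the bus at which one unit of demand will appear with probability $1/2$.

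If the demand appears, equality of the two injections forces at least $(1-r_X)^+$ units to be shed or spilled. The stochastic program buys $r_X=1$ and nothing else, at cost $1/2$.

With at most two reserve zones, bus 1 or bus 2 shares its zone with another bus. The planning model buys equal amounts within a zone, whatever the forecast. When that bus is announced, the expected cost is at least $\min_{r\ge0}\{r^2+5(1-r)^+\}=1$, twice the optimum.

Prices explain the failure. Nodal prices satisfy $\lambda_3=(\lambda_1+\lambda_2)/2$ and so have two degrees of freedom. Upward reserve, however, is used only when the local price is positive, so its value is $\lambda^+$. The positive parts of $(1,-1,0)$, $(-1,1,0)$ and $(1,1,1)$ are linearly independent, and two zonal prices cannot reproduce all three.

## 4. Optimality Gap Results

All proofs are in the Appendix. Call $v$ a *price* of $Q(\cdot,y)$ at $z$ if $Q(z,y)$ is finite and
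$$Q(z',y)\ge Q(z,y)-v^\top(z'-z)\qquad\text{for all }z'\ge0.$$

**Assumption 1.** The function $Q_a$ is finite, and there is a compact set $V\subset\mathbb R^d$ such that, for every $z\ge0$:

(i) for each $y$, some $v\in V$ is a price of $Q_a(\cdot,y)$ at $z$;

(ii) each $v\in V$ is a price of $Q_a(\cdot,y)$ at $z$ for some $y$.

Thus $V$ is the set of prices that can occur in real time.

**Assumption 2.** $Q_p(z,\hat y)=\varphi_p(\hat y-Az)$ for a matrix $A$ and a proper polyhedral convex function $\varphi_p$.

This describes a linear program in which every right-hand side that depends on the plan can also be moved by the forecast. The prices that it can produce form the polyhedron $U=A^\top\operatorname{dom}\varphi_p^*$, where $\varphi_p^*$ is the convex conjugate. Section 6 verifies both assumptions for energy and reserve scheduling. Put
$$\Delta_q=\sup_{v\in V}\operatorname{dist}_q(v,U).$$

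**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $C$ be capacity-limited ($q=1$) or elastic ($q=2$), with $\Delta_q<\infty$. For every $z^\circ\in\operatorname{dom}C$ there are a forecast $\hat y$ and a plan $z\in\zeta(\hat y)$ such that*
$$G_a(z,y)\le G_a(z^\circ,y)+\Delta_q^q/q\qquad\text{for every }y.$$

The next result shows that no method of choosing forecasts does much better.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $w$ is finite. Let $J=\lceil\log_2(2\sum_jw_j/\min_jw_j)\rceil$. Then*
$$\Gamma_2=\tfrac12\Delta_2^2,\qquad \frac{\Delta_1}{8J}\le\Gamma_1\le\Delta_1.$$
*The lower bound on $\Gamma_1$ uses only piecewise-linear offers. In particular, for either class, point forecasts lose nothing if and only if $V\subseteq U$.*

**Remark 1.** If $Q_a=Q_p$ is finite, we can take $V=U$ and the gap is zero. This is the fixed-technology case of the one-scenario theorem of Homem-de-Mello et al. (2024).

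**Remark 2.** The elastic bounds also describe linear programs with finely stepped supply curves. Suppose $C$ has the same domain as an elastic offer $C_0$ and $0\le C-C_0\le\tau$ there. Then Theorem 1 holds with the bound $\Delta_2^2+2\tau$. Conversely, for finite $w$ and each $\tau>0$, some piecewise-linear offer of this kind has a gap of at least $\frac12((\Delta_2-\sqrt{2\tau})^+)^2-\tau$.

## 5. Solution Methodology

Theorem 1 is constructive. Let $U_0$ be the intersection of $U$ with a box large enough to contain a nearest point to each $v\in V$.

**Algorithm 1 (from a target plan to a point forecast).**

1. Obtain a target plan $z^\circ$, for example from an offline stochastic program or a trained decision rule.
2. Find a saddle point $(z,\hat u)$ of
$$\min_z\ \max_{u\in U_0}\ \big\{C(z)+u^\top(z^\circ-z)\big\}.\tag{2}$$
3. Find $\mu\in\operatorname{dom}\varphi_p^*$ with $A^\top\mu=\hat u$, and $y_0\in\partial\varphi_p^*(\mu)$. Return $\hat y=Az+y_0$.

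Problem (2) is convex and contains no scenarios. It is a linear program when $C$ is polyhedral, and Step 3 needs only linear programming. The algorithm is run for each observed feature vector and does not fit a parametric forecasting model.

If $z^\circ$ is $\varepsilon$-optimal for the stochastic program, then $\hat y$ is within $\varepsilon+\Delta_q^q/q$ of the stochastic optimum. It is therefore also within that amount of the best forecast that any bilevel method could find.

## 6. Application-Driven Load Forecasting and Reserve Sizing

We use the scheduling model of Dias Garcia et al. (2021). There are $n$ units, located by a bus–unit incidence matrix $M$. A unit may bid several blocks. The network has $k$ *monitored* lines, meaning lines with flow limits. Their shift factors form the matrix $B$ and their limits form the vector $F\ge0$. With $e$ the all-ones vector, the feasible injections are
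$$\mathcal I=\{\iota:\ e^\top\iota=0,\ -F\le B\iota\le F\}.$$
Demands are net loads and may have either sign. We normalize the shedding and spillage penalties to one, so a residual demand $y$ costs
$$\varphi(y)=\min_{\iota\in\mathcal I}\sum_j|y_j+\iota_j|.$$

A plan $z=(g,r^{up},r^{dn})$ consists of energy and reserve schedules. Under realized demand $D$, the assessment cost is given by
$$Q_a(z,D)=\min\{\varphi(D-Mg'):\ g-r^{dn}\le g'\le g+r^{up}\}.$$

A *design* is a nonnegative $m\times n$ matrix $N$. Each row defines one reserve requirement, imposed in both directions. For $\hat y=(\hat D,\hat R^{up},\hat R^{dn})$, the planning model is
$$\min_z\ C(z)+\varphi(\hat D-Mg)\quad\text{s.t.}\quad Nr^{up}\ge\hat R^{up},\quad Nr^{dn}\ge\hat R^{dn}.\tag{3}$$
The design is *zonal* if its rows are the indicators of a partition of the units. Dias Garcia et al. use zonal designs with equality in (3). Our zonal bounds hold for both forms. The design is a market rule and stays fixed while offers, features and forecasts change.

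Both reserve coordinates of unit $i$ have weight $w_i>0$, with $\sum_iw_i=1$. Thus the total reserve capacity, or the total slope of reserve supply, is one. The energy coordinates have infinite weight, so energy offers are unrestricted. For general penalties and total weight $W$, the upper bounds of Theorem 3 scale by $W\lambda_{\max}^q$ and the lower bounds by $W\lambda_{\min}^q$, where $\lambda_{\max}$ and $\lambda_{\min}$ are the larger and smaller penalty.

Let $E$ be the span of $e$ and the rows of $B$. The possible nodal prices and the possible reserve prices are
$$\Lambda=\{\lambda\in E:\ \|\lambda\|_\infty\le1\},\qquad K=\{N^\top\mu:\ \mu\ge0\}.$$

**Proposition 1.** *Assumptions 1 and 2 hold with $V=\{(p,p^+,p^-):p\in M^\top\Lambda\}$ and $U=M^\top\Lambda\times K\times K$. For any energy weights,*
$$\Delta_q(N)^q=\max_{p\in M^\top\Lambda}\big\{\operatorname{dist}_q(p^+,K)^q+\operatorname{dist}_q(p^-,K)^q\big\}.\tag{4}$$
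*The conclusions of Theorem 2 hold for $\Gamma_q(N)$, with $J=\lceil\log_2(6/\min_iw_i)\rceil$.*

Biasing demand can therefore reproduce every energy price. The whole loss comes from the reserve prices.

**Corollary 1.** *The least number of rows of a design with $\Gamma_q(N)=0$ is the number of distinct columns of $BM$.*

In a radial network, $k+1$ zones suffice. In a ring with a single monitored line, every bus with a unit needs its own requirement. For meshed networks we must therefore ask how fast the gap decreases with $m$.

Let $\gamma_q(k,m)$ be the supremum, over all systems with at most $k$ monitored lines, of the infimum of $\Gamma_q(N)$ over designs with at most $m$ rows. Define $\gamma_q^{\rm zone}(k,m)$ in the same way for zonal designs. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_k$ hides a constant depending only on $k$.

**Theorem 3.** *For all $k,m\ge1$:*

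*(a) For zonal designs and $q\in\{1,2\}$,*
$$k^{-q}m^{-q/k}\lesssim\gamma_q^{\rm zone}(k,m)\lesssim m^{-q/k}.$$

*(b) For general designs and elastic offers,*
$$k^{-3}m^{-3/k}\lesssim\gamma_2(k,m)\lesssim_k m^{-3/k}.$$

*(c) For general designs and capacity-limited offers,*
$$\frac{m^{-\alpha_k}}{\log^3(2m)}\lesssim_k\gamma_1(k,m)\lesssim_k m^{-2/k},\qquad \alpha_k=\begin{cases}(k+3)/(2k),&k\le4,\\ 2/(k-2),&k\ge5.\end{cases}$$

*One design, depending only on $B$, $M$ and $w$, attains the upper bounds in both (b) and (c).*

*Each elastic lower bound holds on average over the features in a single instance with at most $25^km$ units. The offers and the joint distribution of $(X,D)$ in that instance do not depend on $N$, so the designer may know them.*

The design for (b) and (c) has a simple meaning. Choose $m$ representative congestion patterns $p$, and let the requirement for pattern $p$ credit unit $i$ with weight $p_i^+$. The patterns are spaced so that neighboring ones are close in price and disagree in sign on little of the total weight. Zones exploit only closeness in price.

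**Remark 3.** Part (c) is sharp up to logarithms for $k=1$. For $k\ge2$ it does not identify the exponent, but $1/\alpha_k\ge k/2-1$ always holds.

**Remark 4.** The hard offers for (b) and (c) continue to prices above the shedding penalty. This serves only to make very high reserve prices costly. If reserve prices are capped at $H\ge1$, the supply curves in (b) can stop at $H$. We do not settle the case of capped offers with uncapped prices. The linear-programming lower bound in (a) uses two blocks per unit, both priced between zero and the penalty.

## 7. Sampled scenarios: a benchmark model

The alternative to learned requirements is the sample average approximation. Its error has a dimension-free bound, by the stability argument of Shalev-Shwartz et al. (2010).

**Proposition 2.** *In the model of Section 6, let $C$ be elastic with weight $w_i$ on all three coordinates of unit $i$. The sample average approximation with $S$ independent scenarios has expected optimality gap at most $4/S$.*

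The instance behind Theorem 3(b) has such an offer. Taking $m=2^k$ gives the following separation.

**Corollary 2.** *For every $k$ there is an instance with $k$ monitored lines in which every design with $2^k$ rows, under every forecasting model, has expected gap $\gtrsim k^{-3}$. In the same instance, $O(k^3)$ scenarios drawn from the conditional demand distribution give a smaller expected gap.*

The scenario model has $O(k^4)$ network constraints, although it needs a copy of the dispatch variables for each scenario.

## 8. Conclusions

The limit of application-driven learning is set by the prices that the planning model can produce. In energy and reserve scheduling, the number of requirements needed for a given tolerance is governed by the number of monitored lines, whatever the number of buses.

With few such lines, learned forecasts provably approach the stochastic optimum, and weighted requirements approach it faster than zones in the worst case. With many such lines, no amount of data makes a short list of requirements a substitute for scenarios in every system.

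The lower bounds concern worst-case networks, and (4) gives the corresponding quantity for any particular network. The exact exponent in Theorem 3(c) remains open, as does the extension to unit commitment.

## Appendix. Proofs of Theorems

Write $|z|_*^2=\sum_jz_j^2/w_j$. A *response* to a price $u$ is a minimizer of $C(z)-u^\top z$.

### A.1. Proof of Theorem 1

Problem (2) has a saddle point $(z,\hat u)$ by the minimax theorem, and $z$ is a response to $\hat u$. The function $\varphi_p^*$ is polyhedral, so it has a subgradient at each point of its domain (Rockafellar 1970, Theorems 19.2 and 23.10). Step 3 of Algorithm 1 is therefore well defined.

Since $\mu\in\partial\varphi_p(y_0)$, the vector $\hat u$ is a price of $Q_p(\cdot,\hat y)$ at $z$. Adding this price inequality to $C(z')\ge C(z)+\hat u^\top(z'-z)$ shows that $z\in\zeta(\hat y)$.

Let $P(z')=C(z')+\max_{u\in U_0}u^\top(z^\circ-z')$. Then $z$ minimizes $P$, and $P(z^\circ)=C(z^\circ)$. Given $y$, choose a price $v\in V$ of $Q_a(\cdot,y)$ at $z$, and $u\in U_0$ with $\|v-u\|_q\le\Delta_q$. Then
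$$\begin{aligned}G_a(z,y)-G_a(z^\circ,y)&\le C(z)-C(z^\circ)+v^\top(z^\circ-z)\\&\le P(z)-P(z^\circ)+(v-u)^\top(z^\circ-z).\end{aligned}\tag{5}$$
For a capacity-limited offer, this is at most $\|v-u\|_1\le\Delta_1$. For an elastic offer, $P(z^\circ)\ge P(z)+\frac12|z^\circ-z|_*^2$. Hence (5) is at most
$$\Delta_2|z^\circ-z|_*-\tfrac12|z^\circ-z|_*^2\le\tfrac12\Delta_2^2.\qquad\text{Q.E.D.}$$

### A.2. Proof of Theorem 2

The upper bounds follow from Theorem 1 with $z^\circ$ a stochastic optimum. For the lower bounds, fix $\bar v\in\operatorname{conv}V$ and define
$$\operatorname{loss}(z)=C(z)-\bar v^\top z-\min_{z'}\{C(z')-\bar v^\top z'\}.$$
Since $U$ is convex, $\operatorname{dist}_q(\bar v,U)\le\Delta_q$.

**Lemma 1.** *Let $C$ be the restriction of a finite convex function to a box. There is a finitely supported $Y$, not depending on $Q_p$, such that $\operatorname{Gap}(C,Y)$ is at least the infimum of $\operatorname{loss}(z)$ over all responses $z$ to prices in $U$.*

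*Proof.* Write $\bar v=\sum_s\beta_sv_s$ as a convex combination of points of $V$, and let $z^\circ$ be a response to $\bar v$. By Assumption 1(ii), choose $y_s$ so that $v_s$ is a price of $Q_a(\cdot,y_s)$ at $z^\circ$. Let $Y=y_s$ with probability $\beta_s$. Averaging the price inequalities gives
$$\mathbb E\,G_a(z,Y)-\mathbb E\,G_a(z^\circ,Y)\ge\operatorname{loss}(z).$$
If $z\in\zeta(\hat y)$, the polyhedral sum and chain rules give $0\in\partial C(z)-A^\top\partial\varphi_p(\hat y-Az)$ (Rockafellar 1970, Theorems 23.8 and 23.9). So $z$ is a response to some $u\in U$. Q.E.D.

**Lemma 2.** *Let $w$ be finite, with smallest entry $w_{\min}$.*

*(i) Fix $H\ge\max_{v\in V}\|v\|_\infty+\Delta_2/\sqrt{w_{\min}}$. There is an elastic offer depending only on $w$ and $H$ for which the distribution of Lemma 1 gives $\operatorname{Gap}\ge\frac12\operatorname{dist}_2(\bar v,U)^2$.*

*(ii) There is a capacity-limited piecewise-linear offer for which it gives $\operatorname{Gap}\ge\operatorname{dist}_1(\bar v,U)/(8J)$.*

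*Proof.* (i) Let $C(z)=\frac12|z-Hw|_*^2$ on the box $0\le z\le2Hw$. The response to $u$ is $z_j=w_j(H+\tilde u_j)$, where $\tilde u$ is $u$ clipped to $[-H,H]$. Its loss is $\frac12\|\tilde u-\bar v\|_2^2$. If $\tilde u=u$, this is at least the claimed bound. Otherwise it is at least $\frac12w_{\min}(H-\|\bar v\|_\infty)^2\ge\frac12\Delta_2^2$.

(ii) Assume $\delta=\operatorname{dist}_1(\bar v,U)>0$, and put $\eta=\delta/(2\sum_jw_j)$. Let coordinate $j$ offer $2J$ blocks of size $w_j/(2J)$, at the prices $\bar v_j\pm2^l\eta$ for $0\le l<J$.

Suppose $|u_j-\bar v_j|>\eta$, and take the largest $l<J$ with $2^l\eta<|u_j-\bar v_j|$. One block at this level is priced strictly between $u_j$ and $\bar v_j$, so it is accepted at one of these prices and rejected at the other. It contributes $2^l\eta w_j/(2J)$ to the loss. Every response to $u$ therefore satisfies
$$\operatorname{loss}(z)\ge\frac1{4J}\sum_jw_j\Big(\min\{|u_j-\bar v_j|,2^J\eta\}-\eta\Big).$$
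We have $\|u-\bar v\|_1\ge\delta$ and $2^J\eta w_{\min}\ge\delta$, so the weighted sum of the minima is at least $\delta$. The loss is thus at least $\delta/(8J)$. Q.E.D.

Choosing $\bar v\in V$ at distance $\Delta_q$ from $U$ proves Theorem 2. Q.E.D.

In (i), a coordinate whose price is nonnegative throughout $U\cup V$ can instead have cost $z_j^2/(2w_j)$ on $[0,Hw_j]$, with the same proof. This applies to reserves. Translating the energy coordinates also changes nothing, so the hard offers can be made to satisfy $g-r^{dn}\ge0$.

*Proof of Remark 2.* Comparing the minimizer $z$ of $P$ with $(z+z^\circ)/2$ gives $P(z)-P(z^\circ)\le2\tau-\frac14|z-z^\circ|_*^2$. Then (5) is at most $\Delta_2^2+2\tau$.

For the converse, interpolate the offer in Lemma 2(i) piecewise linearly with error at most $\tau$. By strong convexity, each response moves by at most $\sqrt{2\tau}$ in $|\cdot|_*$. The loss of any fixed plan changes by at most $\tau$. Now apply Lemma 1. Q.E.D.

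### A.3. Proofs of Proposition 1 and Corollary 1

Let $f(\lambda)=-\inf_{\iota\in\mathcal I}\lambda^\top\iota$, which is finite exactly on $E$. Linear programming duality gives $\varphi(y)=\max_{\lambda\in\Lambda}\{\lambda^\top y-f(\lambda)\}$, so $\operatorname{dom}\varphi^*=\Lambda$.

Take $Az=(Mg,Nr^{up},Nr^{dn})$. Let $\varphi_p$ be $\varphi$ in its first argument plus the indicator of the nonpositive orthant in the others. This gives Assumption 2 and the stated $U$. With equality in (3), $K$ becomes the row space of $N$.

Write $p=M^\top\lambda$. Exchanging the minimum over $g'$ with the maximum over $\lambda$ gives
$$Q_a(z,D)=\max_{\lambda\in\Lambda}\big\{\lambda^\top D-f(\lambda)-p^\top g-(p^+)^\top r^{up}-(p^-)^\top r^{dn}\big\}.\tag{6}$$
Each maximizer yields a price $(p,p^+,p^-)$, which proves Assumption 1(i).

Given $z$ and $\lambda\in\Lambda$, let $g'$ maximize $p^\top g'$ over $[g-r^{dn},g+r^{up}]$, and let $\iota$ minimize $\lambda^\top\iota$ over $\mathcal I$. For $D=Mg'-\iota$, both $Q_a(z,D)$ and the expression in braces in (6) are zero. Hence $\lambda$ is a maximizer, which proves Assumption 1(ii).

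The energy component of each $v\in V$ is matched exactly in $U$, which gives (4). The upper bounds on $\Gamma_q(N)$ follow from Theorem 1. The lower bounds follow from Theorem 2 applied to the smaller class with energy weights $w_i$.

For Corollary 1, group together the units with equal columns of $BM$. Every $p\in M^\top E$ is constant on each group, so using the groups as zones makes (4) vanish.

Conversely, if (4) vanishes, then by scaling $K$ contains $p^+$ for every $p\in M^\top E$. Choose such a $p$ with different values on different groups. The vectors $(p-te)^+$, $t\in\mathbb R$, lie in $K$ and contain a triangular system with one vector per group. So the rank of $N$ is at least the number of groups. Q.E.D.

### A.4. Proof of Theorem 3: upper bounds

**Zonal designs.** Give $E$ the maximum norm, whose unit ball is $\Lambda$. Unit $i$ defines a functional $\epsilon_i(\lambda)=(M^\top\lambda)_i$ of norm at most one. The differences $\epsilon_i-\epsilon_1$ vanish on $e$, so they lie in a ball of radius 2 in a normed space of dimension at most $k$. By comparing volumes, a maximal $\delta$-separated set of the $\epsilon_i$ has at most $(1+4/\delta)^k$ elements.

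Take $\delta=8m^{-1/k}$. If $m\ge2^k$, this count is at most $m$. Otherwise $\delta>2$ and the set has one element. Assign each unit to a nearest element of the set. Within each resulting zone, $p_i^+$ and $p_i^-$ are within $\delta$ of their values at the center. By (4), $\Gamma_q\le2\delta^q$.

**General designs.** We use the weighted cutting lemma (Chazelle and Friedman 1990, Matoušek 1991):

> Given finitely many hyperplanes in $\mathbb R^k$ with nonnegative weights of total $W$, and $\rho>1$, there is a subdivision of $\mathbb R^k$ into $\lesssim_k\rho^k$ full-dimensional cells, each an intersection of at most $k+1$ closed halfspaces, such that the hyperplanes meeting the interior of any one cell have total weight at most $W/\rho$.

Take a matrix whose columns are a basis of $M^\top E$, and select a square set of its rows with largest absolute determinant. Use the prices at the selected units as coordinates $x$, padded with zeros if necessary. By Cramer's rule there are fixed vectors $c_i\in[-1,1]^{k+1}$ such that every $p\in M^\top\Lambda$ has the form $p_i=c_i^\top x$ with $x\in[-1,1]^{k+1}$. Since $K$ is a cone, it suffices to approximate $((c_i^\top x)^+)_i$ for $x$ on the boundary of this cube.

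Fix an integer $\tau\ge1$ and a facet, which we identify with $[-1,1]^k$. Give weight $w_i$ to the hyperplane $c_i^\top x=0$ whenever this function is nonconstant on the facet. Add the grid hyperplanes $x_j=l/\tau$ for integers $|l|\le\tau$, each with weight $1/\tau$. The total weight is at most $1+3k$.

Apply the cutting lemma with $\rho=2\tau(1+3k)$. Each cell is crossed by weight at most $1/(2\tau)$, and hence by no grid hyperplane. The cells whose interiors meet the facet are therefore simplices. They cover the facet, and each lies in a grid cube of side $1/\tau$.

For every vertex $x^l$ of these simplices, on every facet, include the row $((c_i^\top x^l)^+)_i$ in $N$. There are $\lesssim_k\tau^k$ rows. Given $x$, write $x=\sum_l\beta_lx^l$ in a simplex containing it, and put
$$u_i=\sum_l\beta_l(c_i^\top x^l)^+.$$
Then $u\in K$. If $c_i^\top x$ does not change sign on the simplex, then $u_i=(c_i^\top x)^+$. The remaining units have total weight at most $1/(2\tau)$, and for them both numbers lie in $[0,k/\tau]$.

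Applying this to $x$ and $-x$ gives $\Delta_q^q\le k^q\tau^{-q-1}$. Take $\tau$ of order $m^{1/k}$. For $m$ below a constant depending on $k$, use the trivial bound $\Delta_q\le1$. Q.E.D.

### A.5. Proof of Theorem 3: lower bounds

**The network.** Fix an integer $L$. There are $n=L^k$ buses $b\in\{0,1/L,\dots,(L-1)/L\}^k$, each with one unit of weight $1/n$. There are also $k+1$ hubs without units. Hub 0 is joined to each hub $j\ge1$ by a monitored line. Bus $b$ is joined by unmonitored lines to hub $j$, with susceptance $b_j/k$, and to hub 0, with susceptance $1-\sum_jb_j/k>0$.

Let $\mathcal L$ be the weighted Laplacian. Up to a scalar factor and a multiple of $e$, row $j$ of $B$ is the pseudoinverse of $\mathcal L$ applied to the difference of the indicators of hubs $j$ and 0. Hence $E$ consists of the vectors $\lambda$ for which $\mathcal L\lambda$ vanishes outside the hubs.

Place hub 0 at the origin and hub $j$ at $k$ times the $j$th unit vector. The susceptances at $b$ are its barycentric coordinates, so $E$ is the space of affine functions of position. If such a function $\lambda$ is bounded by one in absolute value at the hubs, then $\pm\lambda\in\Lambda$. Averaging the two corresponding points of $V$ gives
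$$\bar v=(0,|p|/2,|p|/2)\in\operatorname{conv}V,\qquad p=M^\top\lambda.\tag{7}$$
The associated demand in Lemma 1 has two equally likely scenarios.

Since $\Delta_2\le1$ for every design, Lemma 2(i) applies with $H=1+\sqrt n$. Its offer and its demand distribution then do not depend on $N$. Below, the feature $X$ is the random parameter of $\lambda$, which proves the last assertion of the theorem.

Until Lemma 3, take $L=\lceil24m^{1/k}\rceil$, so that $24^km\le n\le25^km$.

**Part (a).** Let $a$ be uniform on $[-1,1]^k$ and $\lambda(b)=\frac12+a^\top b/(4k)$. The reserve value in (7) is $\nu_b=\frac14+a^\top b/(8k)$. Put $\eta=1/(128kL)$. Let $\rho(a)$ be the largest weight of $\{b:|u_b-\nu_b|\le\eta\}$ over all vectors $u$ that are constant on zones.

Draw a zone with probability equal to its weight, and draw $b,b'$ independently and uniformly from it. By the Cauchy–Schwarz inequality,
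$$\rho(a)^2\le\Pr_{b,b'}\{|\nu_b-\nu_{b'}|\le2\eta\}.$$
We have $\Pr\{b=b'\}\le m/n\le1/24$. If $b\ne b'$, some coordinate differs by at least $1/L$, so the displayed event has probability at most $16kL\eta=1/8$ over $a$. Thus $\mathbb E\rho^2\le1/6$ and $\mathbb E\rho\le1/2$.

For elastic offers, Lemma 2(i) gives an average gap of at least $\eta^2/4$.

For capacity-limited offers, let unit $b$ offer only upward reserve, in two blocks of size $1/(2n)$ priced at $\nu_b\pm\eta$. Each unit with $|u_b-\nu_b|>\eta$ contributes $\eta/(2n)$ to the loss. Lemma 1 gives an average gap of at least $\eta/4$. This proves (a).

**Part (b).** For $\theta=(a,t)$ in $\Theta=[-1,1]^{k-1}\times[-2k,2k]$, put
$$\ell_a(b)=b_k+\sum_{j<k}a_jb_j,\qquad s_\theta=\ell_a-t.$$
We may take $\lambda=s_\theta/(3k)$ in (7), so the reserve value is $|s_\theta|/(6k)$.

Let $\mathcal S$ be the span of the rows of $N$ and the affine functions. Its dimension is at most $m+k+1$. Let $\Pi$ be the orthogonal projection onto $\mathcal S^\perp$, extended to complex vectors.

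The function $t\mapsto\Pi(\ell_a-t)^+$ vanishes for $|t|\ge k$. For $|\ell|\le k$, the integral $\int_{-k}^ke^{i\omega t}(\ell-t)^+dt$ equals $-\omega^{-2}e^{i\omega\ell}$ plus an affine function of $\ell$. Since $|s|=2s^+-s$, Plancherel's theorem gives
$$\int\big\|\Pi|s_{(a,t)}|\big\|_2^2\,dt=\frac2\pi\int\omega^{-4}\big\|\Pi e^{i\omega\ell_a}\big\|_2^2\,d\omega.\tag{8}$$

Let $a$ be uniform, and let $\omega$ be uniform on $[\pi L/2,\pi L]$. Then $\xi=(\omega a,\omega)$ lies in $[-\pi L,\pi L]^k$ and has density at most $2(\pi L)^{-k}$. For any $\phi$ with $\|\phi\|_2=1$, Parseval's identity gives
$$\int_{[-\pi L,\pi L]^k}\Big|\frac1n\sum_b\phi(b)e^{i\xi^\top b}\Big|^2d\xi=(2\pi)^k.$$
Summing over an orthonormal basis of $\mathcal S$, we obtain
$$\mathbb E\big\|\Pi e^{i\omega\ell_a}\big\|_2^2\ge1-2(m+k+1)(2/L)^k\ge1-\frac{2(k+2)}{12^k}\ge\frac12.$$
Restrict the right side of (8) to $\omega\in[\pi L/2,\pi L]$ and average. For $\theta$ uniform on $\Theta$,
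$$\mathbb E\operatorname{dist}_2(|s_\theta|,K)^2\ge\frac1{8\pi^4kL^3}.\tag{9}$$
Lemma 2(i) now gives an average gap $\gtrsim(kL)^{-3}$, which proves (b).

**Part (c) for $k\le4$.** With uniform weights, $\|\cdot\|_1\ge n^{-1/2}\|\cdot\|_2$. By (9), $\Delta_1\gtrsim_km^{-1/2-3/(2k)}$. Proposition 1 applies with $J\lesssim_k\log(2m)$ and gives the claim.

**Part (c) for $k\ge5$.** Here we use that the weights and prices of the requirements are nonnegative. In the rest of this proof, all constants may depend on $k$.

**Lemma 3.** *There are $c_0,h_0>0$ with the following property. Let $0<h\le h_0$ and $L=\lceil h^{-3}\rceil$. If a design with $m$ rows satisfies $\operatorname{dist}_1(|s_\theta|,K)\le c_0h^2$ for all $\theta\in\Theta$, then $m\log(1/h)\gtrsim_kh^{-(k-2)}$.*

*Proof.* We test the approximation against a kernel that detects the kink of $|s_\theta|$ but has little correlation with any product function.

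*Step 1: a bounded factorization.* Discard zero rows and scale each row $N_j$ to have maximum one. A vector $u=\sum_j\mu_jN_j$ with $\mu\ge0$ and $\|u-|s_\theta|\|_1\le1$ satisfies
$$\mu_j\le\max_bu_b\le n\|u\|_1\le n(3k+1)=:R,$$
and $\log R\lesssim_k\log(1/h)$.

Extend the rows to $[0,1)^k$ as constants on the grid cells. Partition $\Theta$ into finitely many boxes on which $s_\theta$ varies by at most $h^3$, and use one coefficient vector on each box. Write $s(\theta,b)=s_\theta(b)$, and use Lebesgue measure on $\Theta\times[0,1)^k$. We obtain
$$u(\theta,b)=\sum_j\mu_j(\theta)N_j(b),\qquad 0\le\mu_j\le R,\qquad I:=\iint\big|u-|s|\big|\lesssim_kc_0h^2+h^3.$$
In particular, $\iint u\lesssim_k1$.

*Step 2: the test kernel.* Choose a smooth $\chi$ supported in $(-1,1)$ with $\chi^{(2k-2)}(0)>0$, scaled so that $\psi=\chi^{(2k)}$ satisfies $|\psi|\le1$. Integration by parts gives
$$\kappa:=\int\psi(\sigma)|\sigma|\,d\sigma=2\chi^{(2k-2)}(0)>0.$$
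Let $T(\theta,b)=\psi(s(\theta,b)/h)$. Integrating first in $t$ gives
$$\iint T|s|=2^{k-1}\kappa h^2.\tag{10}$$

Regard $T$ as an integral operator, and let $\phi\in L^2([0,1)^k)$. The Fourier transform in $t$ of $(T\phi)(a,t)$ has modulus $h|\hat\psi(h\omega)|\,|\hat\phi(\omega a,\omega)|$. Integrate its square over all $a\in\mathbb R^{k-1}$ and all $\omega$, and substitute $\xi=\omega a$. Plancherel's theorem gives
$$\|T\|_{\rm op}^2\lesssim_kh^2\sup_{\omega\neq0}|\hat\psi(h\omega)|^2|\omega|^{1-k}\lesssim_kh^{k+1}.\tag{11}$$
The last step holds because $\hat\psi$ is bounded and vanishes to order at least $2k$ at zero.

*Step 3: removing large terms.* Split each product $\mu_jN_j$ into the pieces
$$u_{j\alpha\beta}=\mu_j\mathbf 1\{2^\alpha\le\mu_j<2^{\alpha+1}\}\cdot N_j\mathbf 1\{2^\beta\le N_j<2^{\beta+1}\},\qquad\alpha,\beta\in\mathbb Z.$$
Each piece is a function of $\theta$ times a function of $b$. Call it *light* if $2^{\alpha+\beta}\le2h$, and let $u'$ be the sum of the light pieces.

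On the support of $T$ we have $|s|\le h$. If $u\ne u'$ at such a point, nonnegativity gives $u\ge u'+2h$, and then
$$u-|s|\ge u'+h\ge\big|u'-|s|\big|.$$
So replacing $u$ by $u'$ does not increase the error anywhere on that support. For small $c_0$ and $h_0$, (10) yields
$$\iint Tu'\ge2^{k-1}\kappa h^2-I\gtrsim_kh^2.\tag{12}$$

*Step 4: bounding the light pieces.* For $l\ge0$, consider the pieces with $\alpha+\beta=\lfloor\log_2(2h)\rfloor-l$. Their values are at most $8h2^{-l}$, so their squared $L^2$ norms sum to at most $8h2^{-l}\iint u$.

A nonzero piece has $\alpha\le\log_2R$ and $\beta\le0$. There are therefore $\lesssim_km(\log(1/h)+l)$ nonzero pieces at level $l$. Since each piece is a product function, the Cauchy–Schwarz inequality and (11) give
$$\begin{aligned}\iint Tu'&\le\|T\|_{\rm op}\sum_{\rm light}\|u_{j\alpha\beta}\|_{L^2}\\&\lesssim_kh^{(k+1)/2}\sum_{l\ge0}\sqrt{m(\log(1/h)+l)\,h2^{-l}}\\&\lesssim_kh^{(k+2)/2}\sqrt{m\log(1/h)}.\end{aligned}$$
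Comparison with (12) proves the lemma. Q.E.D.

Given $m$, take $h=c_1(m\log(2m))^{-1/(k-2)}$. For sufficiently small $c_1>0$, the conclusion of Lemma 3 fails. Every design with at most $m$ rows therefore has $\operatorname{dist}_1(|s_\theta|,K)>c_0h^2$ for some $\theta$.

By (7), $\Delta_1\gtrsim_kh^2$. Also $J\lesssim_k\log(2m)$, so Proposition 1 gives
$$\Gamma_1\gtrsim_k\frac{h^2}{\log(2m)}\gtrsim_k\frac{m^{-2/(k-2)}}{\log^3(2m)}.$$
This completes the proof of Theorem 3. Q.E.D.

### A.6. Proof of Proposition 2

Every $v\in V$ has $\|v\|_2^2=2\sum_iw_ip_i^2\le2$. By Assumption 1(i), $Q_a(\cdot,D)$ is $\sqrt2$-Lipschitz for $|\cdot|_*$.

Let $z$ solve the sampled problem with scenarios $D_1,\dots,D_S$. Let $z^{(s)}$ solve it with $D_s$ replaced by an independent copy. Adding the strong convexity inequalities at the two minimizers gives
$$|z-z^{(s)}|_*^2\le\frac{2\sqrt2}S\,|z-z^{(s)}|_*.$$
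By exchangeability, the expected true cost of $z$ exceeds its expected sample cost by
$$\frac1S\sum_s\mathbb E\big[Q_a(z^{(s)},D_s)-Q_a(z,D_s)\big]\le\frac4S.$$
The expected sample cost of $z$ is at most the stochastic optimum. Q.E.D.
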